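\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{Ass}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\|#1\|_{*}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotic Null Distribution of the Permutation Importance Measure\\ in Deep Random Forests with Greedy Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
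The permutation importance of a Random Forest is routinely used to decide which covariates matter. For an independent, non-informative covariate it is known to have mean zero, but a test requires its distribution. We derive this distribution for deep forests with continuous features, in which the CART criterion chooses the cuts from the same responses that are averaged in the leaves. Each tree uses a fixed fraction of the data, and the number of trees is arbitrary. We assume balanced cuts, a random-feature condition and a slowly growing leaf size $k$. The importance, divided by a standard error computed from the same forest, is then asymptotically standard normal, and its order is $(nk)^{-1/2}$ up to logarithms. This yields an asymptotically exact test without refitting or sample splitting. In contrast, the level of the classical $z$-test tends to one half in large forests.
\end{abstract}

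\section{Introduction}

A Random Forest \cite{breiman} averages many regression trees, each grown on a random part of the data. The observations that a tree has not seen, its \emph{Out-of-Bag} (OOB) sample, form a built-in validation set. The Random Forest permutation importance measure (RFPIM) of a covariate is the increase in squared OOB error after the values of that covariate have been permuted, averaged over the trees. It is among the most common tools for variable selection, and every use of it raises the question of how large the value can become by chance.

The first answer was the $z$-score of Breiman and Cutler, which uses the variation between trees as a standard error. Strobl and Zeileis \cite{strobl} showed that its behavior is driven by the number of trees. Later proposals refit the forest on permuted data \cite{altmann,hapfelmeier}, mirror the negative importances \cite{janitza}, or combine subsampling with an assumed normal law \cite{ishwaran}. Tests with a proven level exist, but they train a second forest \cite{coleman}, hold out data \cite{chi,tansey}, or generate synthetic covariates \cite{candes}. They do not describe the distribution of the number that the forest reports.

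The theory of this number has mostly concerned its mean and its limit. Gregorutti et al.\ \cite{gregorutti} studied the population version. Ramosaj and Pauly \cite{ramosaj} proved that, with independent features, the RFPIM is exactly unbiased for non-informative variables and asymptotically unbiased for informative ones. They asked for its asymptotic distribution as the route to valid tests. B\'enard et al.\ \cite{benard} found its limit under dependence, and Wang et al.\ \cite{wang} proved a screening property for subsamples of size $o(\sqrt n)$. The closest result is the central limit theorem of F\"oge et al.\ \cite{foege} for additive models. It requires an informative variable, so it excludes the null hypothesis. It also requires OOB samples that are a vanishing fraction of the data, and it limits the number of trees. Its proof replaces each tree by the true regression function. Under the null hypothesis this replacement gives exactly zero, because all of the fluctuation comes from the way the trees fit noise. Limit theorems for forest predictions \cite{mentch,wagerathey} do not help either, since they rest on small subsamples and a first-order projection.

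This paper solves the null case for deep forests with balanced, response-dependent CART cuts. First, we prove that the studentized RFPIM is asymptotically normal for any number of trees, and we determine its order. Secondly, we obtain an asymptotically exact test from a single fitted forest. To our knowledge, these are the first such results for continuous features. The main obstacle is that the top cuts depend on all responses, while the smallest change of a top cut may reorganize everything below it. We show that the top cuts can be recovered \emph{exactly} from very little information about the errors. Given this information, different parts of the feature space become independent, and the RFPIM stays almost centered.

\section{Model Framework and Random Forest}\label{sec:model}

We observe independent copies $(\X_i,Y_i)$, $i=1,\dots,n$, of a pair $(\X,Y)\in[0,1]^p\times\mathbb R$ with
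\begin{equation}\label{eq:model}
Y=m(\X)+\eps .
\end{equation}
Here $\eps$ is independent of $\X$ and has mean zero and variance $\sigma^2\in(0,\infty)$. The $l$-th coordinate of $\X_i$ is $X_{l,i}$. Variable $j$ is \emph{non-informative} if $m(\x)$ does not depend on $x_j$.

Tree $t$ is grown on a set $D_t\subset\{1,\dots,n\}$ of $a_n$ \emph{in-bag} indices drawn without replacement. Its OOB set $O_t$ is the complement, of size $\gamma_n=n-a_n$. The construction has a leaf size $k_n$ and a balance parameter $\alpha$. Consider a node, that is, a rectangle $A$, containing $N$ in-bag observations.
\begin{itemize}
\item If $N<2k_n$, the node is a leaf, and the tree predicts the mean of its in-bag responses.
\item Otherwise a non-empty random set of candidate features is drawn. For a feature $l$, let $Y_{(1)},\dots,Y_{(N)}$ be the in-bag responses in $A$, ordered by the $l$-th coordinate. The cut $(l,u)$ divides $A$ into $\{x_l\le z\}$ and $\{x_l>z\}$, where $z$ is the $l$-th coordinate of the $u$-th of these observations. It is \emph{admissible} if $\min\{u,N-u\}\ge\max\{k_n,\alpha N\}$.
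\item The node is split by the admissible cut along a candidate feature that maximizes $|\Lambda_A(l,u)|$, where
\begin{equation}\label{eq:cart}
\Lambda_A(l,u)=\sqrt{\frac{N}{u(N-u)}}\,\Big(\sum_{i\le u}Y_{(i)}-\frac uN\sum_{i\le N}Y_{(i)}\Big).
\end{equation}
Ties are broken by a fixed order of the pairs $(l,u)$.
\end{itemize}
The quantity $\Lambda_A^2/N$ is the usual CART decrease in variance. The candidate sets, one for each node of the infinite binary tree, are i.i.d.\ and independent of $D_t$. We collect $D_t$, the candidate sets and a permutation $\pi_t$ of $O_t$ in $\Theta_t$. The $\Theta_t$ are i.i.d.\ and independent of the data. The fitted tree is denoted by $f_t$. The forest has $M=M_n\in\mathbb N\cup\{\infty\}$ trees. For $M=\infty$, averages over trees mean conditional expectations given the data.

\section{Permutation Importance under the Null Hypothesis}\label{sec:main}

Fix a variable $j$. Let $\X_i^{\pi_t}$ be $\X_i$ with its $j$-th coordinate replaced by $X_{j,\pi_t(i)}$. The RFPIM studied in \cite{ramosaj} is a sum of casewise contributions,
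\begin{equation}\label{eq:rfpim}
I^{OOB}_{n,M}(j)=\sum_{i=1}^nU_i,\qquad
U_i=\frac1{M\gamma_n}\sum_{t=1}^M\one\{i\in O_t\}\Big\{\big(Y_i-f_t(\X_i^{\pi_t})\big)^2-\big(Y_i-f_t(\X_i)\big)^2\Big\}.
\end{equation}
The $U_i$ are dependent, because each observation tests some trees and trains the others. We group them by one other covariate, chosen in advance. After relabeling, this is the first covariate, and $j\ne1$.

Fix $H\in\mathbb N$ and put $J_n=H\lceil(\log n)^{12p+11}\rceil$. Divide the cube into $H$ \emph{strata} $V_{(h)}=\{(h-1)/H<x_1\le h/H\}$ and into $J_n$ thinner \emph{slabs} $V_b=\{(b-1)/J_n<x_1\le b/J_n\}$. With $\cB_h=\{b:V_b\subset V_{(h)}\}$, define
\begin{equation}\label{eq:strata}
I_{n,h}=\sum_{i:\,\X_i\in V_{(h)}}U_i,\qquad
\hat s_{n,h}^2=\sum_{b\in\cB_h}\Big(\sum_{i:\,\X_i\in V_b}U_i\Big)^2 .
\end{equation}
For $H=1$, the first quantity is the RFPIM itself, and we write $\hat s_n=\hat s_{n,1}$.

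\begin{Ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\X$ is uniform on $[0,1]^p$, and $p\ge2$ is fixed.
\item\label{A2} $m$ is bounded. With $\osc(A)=\sup_Am-\inf_Am$, there are $C,\beta>0$ such that, for all $r>0$,
\[
\int_{[0,1]^p}\osc\big(\{\x'\in[0,1]^p:\|\x'-\x\|_\infty<r\}\big)\,d\x\le Cr^\beta .
\]
\item\label{A3} $\eps$ is sub-Gaussian and has a bounded density.
\item\label{A4} There are constants $\alpha\in(0,1/4]$ and $q,\rho>0$ such that $\rho\le a_n/n\le1-\rho$ and each feature is the only candidate at a node with probability at least $q$. The permutations $\pi_t$ have no fixed points.
\item\label{A5} $(\log n)^{6p+6}\le k_n\le n^\kappa$, where $\kappa=\kappa(p,\alpha,\beta,q)\in(0,1/3]$ is chosen in the Appendix.
\end{enumerate}
\end{Ass}

The RFPIM is unchanged by increasing transformations of the coordinates. Hence \ref{A1} covers mutually independent features with continuous laws. Condition \ref{A2} allows interactions and jumps. It holds for all H\"older functions, including constants, and for all four regression functions simulated in \cite{ramosaj}. The conditions on $\alpha$ and $q$ in \ref{A4} are customary in forest theory \cite{meinshausen,wagerathey}. The one on $q$ holds with a single random candidate per node, and with the truncated Poisson number of candidates used in \cite{athey}. The condition on $\pi_t$ comes from \cite{ramosaj}. Condition \ref{A5} says that the trees are almost fully grown. We assume no honesty, no stability of the cuts, no consistency of the forest and no lower bound on the variance of the importance.

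Our first result is the decoupling device. Divide each axis into $B$ \emph{bins} $((b-1)/B,b/B]$, and thereby the cube into $B^p$ \emph{boxes} $Q$. For $t\le M'$, let $S_{t,Q}$ be the sum of the errors $\eps_i$ with $i\in D_t$ and $\X_i\in Q$, rounded to a multiple of $n^{-\omega}$. Put
\[
\cA=\sigma(\X_1,\dots,\X_n,\Theta_1,\dots,\Theta_{M'}),\qquad
\cG_0=\cA\vee\sigma(S_{t,Q}:t\le M',\ Q\text{ a box}).
\]
To \emph{open} a box means to observe the errors of all observations in it. A \emph{rule} opens boxes one after another, and bases each decision on $\cG_0$ and on the boxes already opened. It is only a proof device and may depend on $m$.

\begin{proposition}\label{prop:reveal}
Assume \ref{A1}--\ref{A5} and fix $\zeta\in(0,1/(2p)]$ and $r>0$. Let $B$, $d$ and $M'$ be integers with $n^\zeta\le B\le2n^\zeta$, $(2/\alpha)^d\le B^{1/4}$ and $M'\le n$. If $\omega=\omega(p,r)$ and $n$ are large enough, there is a rule that opens at most
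\[
CM'(\log n)^{3/2}B^{p-1/4}
\]
boxes and returns $M'$ trees of depth $d$ with admissible cuts. With probability $1-O(n^{-r})$, these are exactly the first $d$ levels of the first $M'$ trees of the forest.
\end{proposition}

Thus a number of levels proportional to $\log n$ can be reconstructed from a polynomially small fraction of the boxes when $M'$ is a power of $\log n$. The population cut criterion need not have a unique maximum, and the cuts need not converge.

Averaging over trees could in principle cancel the leading term of the RFPIM. The second result shows that it reduces the scale by at most a logarithmic factor. Lin and Jeon \cite{lin} found a similar limit to averaging for the predictions of non-adaptive forests.

\begin{proposition}\label{prop:order}
Assume \ref{A1}--\ref{A5} and let $j$ be non-informative. For every sequence $M_n$ and every $h\le H$, with probability tending to one,
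\[
\frac{(\log n)^{-6p-4}}{nk_n}\le\hat s_{n,h}^2\le\frac{(\log n)^2}{nk_n}.
\]
\end{proposition}

Together, the two propositions lead to the main result.

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and \ref{A1}--\ref{A5}, and let $j$ be non-informative. Let $M_n\in\mathbb N\cup\{\infty\}$ be any sequence. Then
\begin{equation}\label{eq:clt}
\frac{I^{OOB}_{n,M}(j)}{\hat s_n}\ \xrightarrow{\ d\ }\ \mathcal N(0,1),\qquad n\to\infty .
\end{equation}
More generally, for every fixed $H$ there are $\sigma$-fields $\cG_n$ and $\cG_n$-measurable scales $s_{n,h}>0$ such that $\hat s_{n,h}/s_{n,h}\to1$ in probability and the conditional law of
\[
\big(I_{n,1}/s_{n,1},\dots,I_{n,H}/s_{n,H}\big)
\]
given $\cG_n$ converges weakly, in probability, to the standard normal law on $\mathbb R^H$.
\end{theorem}

The scales may be random and may differ between strata. By Proposition \ref{prop:order}, a null importance has order $(nk_n)^{-1/2}$ up to logarithms, which is smaller than $n^{-1/2}$. This agrees with the tight concentration of null importances reported in \cite{ramosaj}.

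\section{Testing with a Single Forest}

The logarithmic exponent in $J_n$ is large, so $\hat s_n$ is mainly of theoretical interest. The second part of Theorem \ref{thm:main} gives a test that needs neither $J_n$ nor a variance estimate. Inference from a few nearly independent groups goes back to Ibragimov and M\"uller \cite{ibragimov}. We use the sign-change test of Canay et al.\ \cite{canay}:
\[
\hat p_n=2^{-H}\,\#\Big\{e\in\{-1,1\}^H:\ \sum_{h=1}^He_hI_{n,h}\ge I^{OOB}_{n,M}(j)\Big\}.
\]
It uses only terms that are computed for \eqref{eq:rfpim} in any case. To describe its power, let $\X'$ be $\X$ with its $j$-th coordinate replaced by an independent copy, and put
\[
I_h(j)=\E\big[(m(\X)-m(\X'))^2\,\one\{\X\in V_{(h)}\}\big].
\]
The sum $I(j)=\sum_hI_h(j)$ is the theoretical importance of \cite{gregorutti,ramosaj}.

\begin{corollary}\label{cor:test}
Assume \ref{A1}--\ref{A5}. Let $H$ be fixed and $M_n$ arbitrary.
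\begin{enumerate}[(a)]
\item If $j$ is non-informative, then $\PP(\hat p_n\le u/2^H)\to u/2^H$ for $u=1,\dots,2^H$.
\item If $H_+$ of the numbers $I_h(j)$ are positive, then $\PP(\hat p_n\le2^{-H_+})\to1$. If $I(j)>0$, then $I^{OOB}_{n,M}(j)/\hat s_n\to\infty$ in probability.
\end{enumerate}
\end{corollary}

In an additive model, $I_h(j)=I(j)/H$. Every variable with $I(j)>0$ then receives the smallest possible $p$-value, $2^{-H}$, with probability tending to one.

For comparison, let $\hat v_n$ be the sample variance of the importances of the $M$ single trees. The Breiman--Cutler score is $z_n=I^{OOB}_{n,M}(j)/\sqrt{\hat v_n/M}$, read as $\pm\infty$ if $\hat v_n=0$. The next result turns the warning of \cite{strobl} into a limit theorem.

\begin{corollary}\label{cor:z}
Assume \ref{A1}--\ref{A5}, let $j$ be non-informative, and let $(\log n)^{6p+6}\le M_n<\infty$. Then $\PP(z_n>x)\to1/2$ for every fixed critical value $x$.
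\end{corollary}

\section{Conclusion}

We determined the limit law and the order of the permutation importance of a non-informative variable in deep forests with greedy, response-dependent cuts. The result holds for proportional subsamples and any number of trees, and it gives an asymptotically exact test from one forest.

The statements are asymptotic, the logarithmic exponents have not been optimized, and we have not studied finite-sample accuracy. The proof uses a fixed dimension, independent features, balanced cuts and a positive chance that each feature is the only candidate. It does not cover bounded leaf sizes, for which the squared error of the trees is no longer a remainder term. Removing these restrictions, and finding the joint law of several null importances, are natural next steps.

\section{Appendix}

We write $\lambda=\log n$ and $L=n/k$, drop the index $n$ from $a$, $\gamma$, $k$ and $J$, and take $n$ large. The volume of $A$ is $|A|$, and diameters refer to the maximum norm. When one tree is considered, we omit its index. Then $N(A)$ is the number of in-bag observations in $A$, and $\bar\eps_A$ is the mean of their errors. The \emph{trace} of a rectangle is the set of in-bag observations in it. There are at most $(n+1)^{2p}$ traces.

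Constants $c,C>0$ do not depend on $n$, $k$ or $M$. The exponent $\delta>0$ depends only on $p,\alpha,\beta,q$ and is decreased finitely many times. For its final value we set $\kappa=\min\{1/3,\delta/3\}$, so that $k^2n^{-\delta}\to0$.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for any given $r$, its constants can be chosen so that it fails with probability $O(n^{-r})$. Every variable whose moments we bound in this way is at most a fixed power of $n(1+\max_i|\eps_i|)$, or is built from conditional expectations of such variables. We fix $r$ so large that, by the Cauchy--Schwarz inequality, the exceptional events contribute $O(1/n)$ to each expectation below. We do not mention them again.

The first two lemmas are versions of known arguments \cite{meinshausen,wagerwalther}.

\begin{lemma}\label{lem:unif}
W.o.p., $\max_i|\eps_i|\le C\sqrt\lambda$, and all rectangles $A$ satisfy
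\[
\big|N(A)-a|A|\big|\le C\big(\sqrt{a|A|\lambda}+\lambda\big),\qquad
\Big|\sum_{i\in D,\ \X_i\in A}\eps_i\Big|\le C\sqrt{N(A)\lambda}.
\]
The count bound also holds for the full sample, with $n$ in place of $a$. In particular, every node satisfies
\begin{equation}\label{eq:node}
a|A|=N(A)\big(1+O(\sqrt{\lambda/k})\big),\qquad|\bar\eps_A|\le C\sqrt{\lambda/k}.
\end{equation}
\end{lemma}

\begin{proof}
For the counts, apply Bernstein's inequality to all rectangles on the grid of mesh $1/n$, and enclose a general rectangle between two of them. For the errors, condition on the covariates and on $D$, and use the sub-Gaussian tail bound with a union bound over traces. Finally, \eqref{eq:node} follows from $N(A)\ge k$.
\end{proof}

Put $d_1=\lfloor\lambda/(2\log(1/\alpha))\rfloor$. A node of depth $e\le d_1$ contains at least $\alpha^ea\ge\rho\sqrt n>4k/\alpha$ in-bag observations, so it is not a leaf. Let $A_e(\x)$ be the node of depth $e$ that contains $\x$. Put $\theta=1-q\alpha/2$ and $\eta=\log(1/\theta)/(2\log(1/\alpha))<1$, so that $\theta^{d_1}\le Cn^{-\eta}$.

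\begin{lemma}\label{lem:diam}
For all $\x$ and $e\le d_1$, we have $\E\diam A_e(\x)\le C\theta^e$. Moreover,
\begin{equation}\label{eq:osc}
\E\int\osc(A_{d_1}(\x))\,d\x\le n^{-\delta},\qquad\E\int(f-m)^4\le C\lambda^2/k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the data and on $D$, and suppose that the event of Lemma \ref{lem:unif} occurs. By \eqref{eq:node}, a cut along $l$ multiplies the $l$-th side length by at most $1-\alpha/2$. The candidate sets along the path to $\x$ are i.i.d., and each equals $\{l\}$ with probability at least $q$. So the expected $l$-th side length at depth $e$ is at most $\theta^e$.

Distinguishing whether $\diam A_{d_1}(\x)<n^{-\eta/2}$ bounds the first expectation in \eqref{eq:osc} by $Cn^{-\beta\eta/2}+Cn^{-\eta/2}$. If $A$ is the leaf containing $\x$, then
\begin{equation}\label{eq:bias}
|f(\x)-m(\x)-\bar\eps_A|\le\osc(A_{d_1}(\x)).
\end{equation}
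With \eqref{eq:node} and the boundedness of $m$, this gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reveal}]
\emph{Step 1: an approximate criterion.} Fix a tree. Call a rectangle $A$ \emph{large} if $N=N(A)\ge\alpha^da$. All nodes of depth at most $d$ are large, and $\alpha^d\ge B^{-1/4}$. Fix a large $A$ and a coordinate $l$, and order the in-bag observations of $A$ along $l$. Let $b(u)$ be the bin of the $u$-th observation. For admissible $u$ define
\[
G(u;x,y)=\frac{N}{\sqrt{u(N-u)}}\Big(\sum_{i\le u}m(\X_{(i)})-\frac uN\sum_{i\le N}m(\X_{(i)})+x-\frac uNy\Big).
\]
The factor in front lies between $2$ and $C$. Let $P_b$ be the sum of the in-bag errors of $A$ in the bins $1,\dots,b-1$, and let $P=P_{B+1}$. Then $\sqrt N\Lambda_A(l,u)=G(u;\sum_{i\le u}\eps_{(i)},P)$. Let $\hat P_b$ be the sum of the $S_{t,Q}$ over the boxes $Q\subset A$ in the bins $1,\dots,b-1$, and put $\hat G(u)=G(u;\hat P_{b(u)},\hat P_{B+1})$.

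A rectangle minus the boxes it contains is a disjoint union of at most $2p$ rectangles of volume at most $2/B$. So by Lemma \ref{lem:unif}, both $P_b-\hat P_b$ and $\sum_{i\le u}\eps_{(i)}-P_{b(u)}$ are $O(\sqrt{n\lambda/B})$. Let $y$ be the integer nearest to $P$. For a suitable $\Delta=C\sqrt{n\lambda/B}$, w.o.p.\ and uniformly in $A$, $l$ and $u$,
\begin{equation}\label{eq:approx}
\big|\sqrt N\Lambda_A(l,u)-\hat G(u)\big|\le\Delta,\qquad
\big|\sqrt N\Lambda_A(l,u)-G(u;P_{b(u)},y)\big|\le\Delta .
\end{equation}
Call a bin \emph{suspect} if it equals $b(u)$ for an admissible $u$ with $|\hat G(u)|\ge\max|\hat G|-2\Delta$. The suspect bins can be computed from $A$ and $\cG_0$. By \eqref{eq:approx}, they contain every maximizer of $|\Lambda_A(l,\cdot)|$.

\emph{Step 2: there are few suspect bins.} We show that, w.o.p., every pair $(A,l)$ has at most $R=\lceil C\lambda^{3/2}\sqrt{B/\alpha^d}\rceil$ suspect bins. Let $v$ be the integer nearest to $\sqrt N\max_u|\Lambda_A(l,u)|$. W.o.p., $|y|,|v|\le n^2$. For each bin that contains an admissible position, put
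\[
\Phi_b^\pm(x)=\max\{\pm G(u;x,y):\ u\text{ admissible},\ b(u)=b\}.
\]
If $b$ is suspect, then \eqref{eq:approx} gives $|\Phi_b^\pm(P_b)-v|\le6\Delta$ for one of the two signs. Each $\Phi_b^\pm$ is monotone and satisfies $|\Phi_b^\pm(x)-\Phi_b^\pm(x')|\ge2|x-x'|$. Hence $P_b\in E_b$, where $E_b$ is a union of two intervals of length at most $6\Delta$. This set is determined by $\cA$, the trace of $A$, and $(l,y,v)$. For the other bins put $E_b=\emptyset$.

Now condition on $\cA$, with the count bounds of Lemma \ref{lem:unif} in force, and fix the trace and $(l,y,v)$. The sets $E_b$ are then deterministic, and $(P_b)$ has independent increments. Every bin strictly between the first and the last occupied bin meets $A$ in volume at least $\alpha^d/(2B)$. It therefore holds at least $cn\alpha^d/B$ observations of the trace. By the Berry--Esseen theorem, a sum of $u$ errors falls into a given interval of length $\ell\ge1$ with probability at most $C\ell/\sqrt u$. So for occupied bins $b$ and $b'\ge b+2$,
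\[
\PP(P_{b'}\in E_{b'}\mid\cA,P_1,\dots,P_b)\le C\sqrt{\frac{\lambda}{\alpha^d(b'-b-1)}} .
\]
Call $b$ a visit if $P_b\in E_b$. After any visit, the conditional expected number of further visits is at most $R_0=\lceil C\sqrt{\lambda B/\alpha^d}\rceil$. Markov's inequality at successive stopping times shows that $1+2iR_0$ or more visits occur with probability at most $2^{-i}$. Take $i=\lceil C\lambda\rceil$ and a union bound over the polynomially many traces and triples $(l,y,v)$. This proves the claim.

\emph{Step 3: there are no near ties.} The criterion \eqref{eq:cart} is the inner product of the responses with a unit vector. Its entries are positive on one child, negative on the other, and at least $\sqrt{\alpha/n}$ in modulus. Let two admissible cuts of $A$ have vectors $\mathbf v$ and $\mathbf v'$. If they divide the trace into the same two groups, their values of $|\Lambda_A|$ coincide, and this is visible from $\cA$. Otherwise both $\mathbf v+\mathbf v'$ and $\mathbf v-\mathbf v'$ have an entry of modulus at least $\sqrt{\alpha/n}$. Since $\eps$ has a bounded density, the two values then differ by at most $n^{1-\omega}$ with conditional probability $O(n^{3/2-\omega})$. For large $\omega$, a union bound shows that w.o.p.\ this happens for no trace and no such pair of cuts.

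\emph{Step 4: the rule.} Treat the trees in turn, each from the root down to depth $d$. At the current node and for each $l$, select the suspect bins, or the first $R$ of them if there are more. Open all boxes whose $l$-th bin is selected.

By induction, the thresholds of all ancestors lie in bins selected earlier. So for a cut whose threshold lies in a selected bin, each unopened box is either contained in a child or disjoint from both. The criterion of this cut can thus be computed from the opened errors and the $S_{t,Q}$, with error at most $CB^pn^{-\omega}=o(n^{1-\omega})$. Among the admissible cuts of this kind along candidate features, take one with the largest computed modulus. Return the first admissible candidate cut of this kind, in the fixed order, that produces the same two groups.

By Steps 1--3, the returned cuts are the true ones w.o.p. The number of opened boxes is at most $M'2^dpRB^{p-1}$. This gives the stated bound because $2^d\alpha^{-d/2}\le B^{1/4}$.
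\end{proof}

From now until the proof of Corollary \ref{cor:test}(b), variable $j$ is non-informative. We choose
\[
M'=\min\{M,\lceil\lambda^{6p+5}\rceil\},\qquad\zeta=\min\{\eta/2,1/(2p)\},\qquad B=J\lceil n^\zeta/J\rceil ,
\]
and let $d$ be the largest integer with $(2/\alpha)^d\le B^{1/4}$. Then every slab is a union of boxes, and $c\lambda\le d\le d_1$. If $M=\infty$, we draw $M'$ trees for use in the proof.

Let $\Gamma_t$ be the union of those nodes of depth $d$ in tree $t$ that lie within a single slab. A point $\x\notin\Gamma_t$ is within $\theta^{d/2}$ of a slab boundary or has $\diam A_d(\x)\ge\theta^{d/2}$. So Lemma \ref{lem:diam} gives
\begin{equation}\label{eq:gamma}
\E|\Gamma_t^c|\le CJ\theta^{d/2}\le n^{-\delta}.
\end{equation}
Let $g_t$ equal $\bar\eps_A$ on each leaf $A\subset\Gamma_t$, and zero outside $\Gamma_t$. With $w_{t,i}=2\big(g_t(\X_i)-g_t(\X_i^{\pi_t})\big)$, define
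\[
T_{t,b}=\sum_{i\in O_t,\ \X_i\in V_b}\eps_iw_{t,i},\qquad
F_b=\frac1{M'}\sum_{t\le M'}T_{t,b},\qquad
W_b=\gamma\sum_{i:\,\X_i\in V_b}U_i .
\]
Define $T_{t,Q}$ like $T_{t,b}$, with a box $Q$ in place of $V_b$. Given $\cA$ and the in-bag errors of tree $t\le M'$, these are sums of independent sub-Gaussian terms with fixed weights. So by Lemma \ref{lem:unif}, w.o.p.,
\begin{equation}\label{eq:sup}
|T_{t,b}|\le C\lambda\sqrt{L/J},\qquad|T_{t,Q}|\le C\lambda\sqrt{L/B^p}.
\end{equation}
For a random vector $Z=(Z_b)_{b\le J}$, we use the Hilbert norm
\[
\nrm{Z}^2=\E\Big[\sum_{b\le J}Z_b^2+\sum_{h\le H}\Big(\sum_{b\in\cB_h}Z_b\Big)^2\Big].
\]

\begin{lemma}\label{lem:reduce}
We have $\nrm{W}^2\le CL\lambda$ and $\nrm{W-F}^2\le CL\lambda^{-6p-4}$.
\end{lemma}

\begin{proof}
Let $\chi(\x,y)$ be a function determined by $\Theta_t$ and the in-bag data of tree $t$, and put
\[
Z_{t,b}(\chi)=\sum_{i\in O_t,\ \X_i\in V_b}\big\{\chi(\X_i^{\pi_t},Y_i)-\chi(\X_i,Y_i)\big\}.
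\]
The points $\X_i$ and $\X_i^{\pi_t}$ lie in the same slab. Given $\Theta_t$ and the in-bag data, each of the families $(\X_i,Y_i)_{i\in O_t}$ and $(\X_i^{\pi_t},Y_i)_{i\in O_t}$ consists of i.i.d.\ copies of $(\X,Y)$. This is the symmetry behind the exact unbiasedness in \cite{ramosaj}. Thus $Z_{t,b}(\chi)$ is the difference of two sums of i.i.d.\ terms with equal means, and the same holds for strata. Therefore
\begin{equation}\label{eq:oob}
\nrm{Z_t(\chi)}^2\le8n\,\E\chi(\X,Y)^2,
\end{equation}
where $(\X,Y)$ is a new observation.

The vector $W$ is the average of $Z_t(\chi_t)$ over the forest, where $\chi_t=(y-f_t(\x))^2-(y-m(\x))^2$. Also $T_t=Z_t(\chi_t')$ with $\chi_t'=-2(y-m(\x))g_t(\x)$. We have
\[
\chi_t-\chi_t'=-2(y-m)(f_t-m-g_t)+(f_t-m)^2 .
\]
By \eqref{eq:node}, \eqref{eq:osc}, \eqref{eq:bias} and \eqref{eq:gamma}, its second moment is at most $Cn^{-\delta}+C\lambda^2/k^2$. Hence
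\[
\nrm{Z_t(\chi_t)-T_t}^2\le Cn\lambda^2/k^2\le CL\lambda^{-6p-4},\qquad\nrm{T_t}^2\le CL\lambda .
\]
Given the data, the $T_t$ are i.i.d. If $M>M'$, their average over the whole forest therefore differs from $F$ by at most $CL\lambda/M'\le CL\lambda^{-6p-4}$ in squared norm.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
We have $\gamma^2\hat s_{n,h}^2=\sum_{b\in\cB_h}W_b^2$ and $\rho n\le\gamma\le n$. So the upper bound follows from Lemma \ref{lem:reduce} and Markov's inequality. By the same lemma, the lower bound follows from
\begin{equation}\label{eq:lower}
\PP\Big(\sum_{b\in\cB_h}F_b^2\ge L\lambda^{-6p-3}\Big)\to1 .
\end{equation}
To prove this, we construct one quadratic form in the errors that is positively correlated with every tree.

\emph{Step 1: a space that nearly contains all leaves.} Identify each slab with the unit cube by rescaling $x_1$. On $[0,1]$, let $\mathsf E_\nu$ average over dyadic intervals of length $2^{-\nu}$, and let $\mathsf E_{-1}=0$. For $\nu\in\mathbb N_0^p$, let $\Pi_\nu=\bigotimes_l(\mathsf E_{\nu_l}-\mathsf E_{\nu_l-1})$ act on each slab separately. These Haar projections are mutually orthogonal in $L^2([0,1]^p)$. Each has norm at most $2^p$ on $L^\infty$, and its kernel is at most $J2^{|\nu|}$ on the diagonal, where $|\nu|=\sum_l\nu_l$. Let $\nu^*$ be the least integer with $2^{\nu^*}\ge2^{p+1}\lambda^{5p}L/J$, and form the hyperbolic-cross projection
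\[
K=\sum_{|\nu|\le\nu^*,\ \nu_j\ge1}\Pi_\nu .
\]
Its kernel $K(\x,\x')$ vanishes across slabs and integrates to zero over $x_j$. The sum has $O(\lambda^p)$ terms, so
\[
|K(\x,\x')|\le K^*:=CL\lambda^{6p}\le n,\qquad\|K\psi\|_\infty\le C\lambda^p\|\psi\|_\infty .
\]
For a rectangle $A$ put $\psi_A=\one_A-K\one_A$. W.o.p., for all $A$,
\begin{equation}\label{eq:bern}
\Big|\sum_{i\in D}\eps_i\psi_A(\X_i)\Big|\le C\big(\sqrt{n\lambda}\,\|\psi_A\|_2+\lambda^{p+1}\big).
\end{equation}
For rectangles on the grid of mesh $n^{-3}$, this is Bernstein's inequality with a union bound. Moving a general $A$ to that grid changes $\sum_{i\in D}\eps_i\one_A(\X_i)$ by $O(\lambda^{3/2})$, by Lemma \ref{lem:unif}. It changes $K\one_A$ uniformly by $O(n^{-2})$ and $\|\psi_A\|_2$ by $O(n^{-3/2})$. This proves \eqref{eq:bern}.

Let $A\subset\Gamma$ be a leaf with rescaled side lengths $z_1,\dots,z_p$. By \eqref{eq:node}, $1/(2L)\le|A|\le C/L$, so $\prod_lz_l\ge J/(2L)$. The levels $\nu_l=\lceil\log_2(\lambda^5/z_l)\rceil$ therefore satisfy $|\nu|\le\nu^*$. Let $A^\circ$ be the union of the dyadic cells of level $\nu$ inside $A$. Then $|A\setminus A^\circ|\le2p\lambda^{-5}|A|$. Also, $\psi_{A^\circ}$ is the average of $\one_{A^\circ}$ over $x_j$, so $\|\psi_{A^\circ}\|_2^2\le z_j|A|$. Hence
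\begin{equation}\label{eq:psi}
\|\psi_A\|_2^2\le C(\lambda^{-5}+\diam A)/L .
\end{equation}

\emph{Step 2: every tree fits noise.} Let $\Lambda_A^\eps$ be \eqref{eq:cart} with the errors in place of the responses. We claim that, w.o.p., every rectangle with $N\ge4k$ has, along every coordinate, an admissible cut with $|\Lambda_A^\eps|\ge c/\sqrt\lambda$.

Fix the trace and the coordinate. All positions in $[N/4,3N/4]$ are admissible. In this range place $i_0=\lceil C\lambda\rceil$ disjoint pairs of adjacent blocks, each block of length $\ell=\lfloor N/(8i_0)\rfloor$. The differences between the two error sums of a pair are independent across pairs. Since $\ell\to\infty$, each exceeds $\sigma\sqrt\ell/2$ in modulus with probability at least $1/2$. Such a difference is a second difference of the centered partial sums in \eqref{eq:cart}. So, except with probability $2^{-i_0}$, one of these partial sums exceeds $\sigma\sqrt\ell/8$ in modulus. A union bound proves the claim.

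On each path of the tree, take the first node with fewer than $4k/\alpha$ in-bag observations. These nodes partition the cube. Each has at least $4k$ in-bag observations, volume at most $C/L$ and depth greater than $d_1$. Call such a node \emph{regular} if it lies in $\Gamma$ and has $\osc(A)\le1/k$. By \eqref{eq:osc} and \eqref{eq:gamma}, the others have expected total volume at most $(k+1)n^{-\delta}\to0$. So with probability tending to one, $V_{(h)}$ contains at least $cL$ regular nodes.

At a regular node, $|\Lambda_A-\Lambda_A^\eps|\le\sqrt N/k=o(\lambda^{-1/2})$. The cut actually chosen therefore has $|\Lambda_A^\eps|\ge c/\sqrt\lambda$. Its unit vector is constant on each leaf below the node. By Bessel's inequality, the sum of $N(A')\bar\eps_{A'}^2$ over these leaves $A'$ is at least $c/\lambda$. Write $\sum'$ for summation over the leaves in $\Gamma\cap V_{(h)}$. We have shown that
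\begin{equation}\label{eq:fit}
\PP\Big({\sum}'N(A)\bar\eps_A^2\ge cL/\lambda\Big)\to1 .
\end{equation}

Put $\varphi(\x)=n^{-1}\sum_{i\in D}\eps_iK(\x,\X_i)$. Since the kernel is symmetric,
\[
\Xi:=n\int_{V_{(h)}}g\varphi={\sum}'N(A)\bar\eps_A^2-{\sum}'\bar\eps_A\sum_{i\in D}\eps_i\psi_A(\X_i).
\]
By \eqref{eq:node}, \eqref{eq:bern} and \eqref{eq:psi}, each leaf contributes at most $C(\lambda^{-3/2}+\lambda\sqrt{\diam A})$ to the last sum in modulus. There are at most $L$ leaves, and $\sum'\sqrt{\diam A}\le2L\int\sqrt{\diam A_{d_1}(\x)}\,d\x$. By Lemma \ref{lem:diam}, the last sum is thus $o(L/\lambda)$ in $L^1$. Together with \eqref{eq:fit}, this gives
\begin{equation}\label{eq:xi}
\E\,(cL/\lambda-\Xi)_+=o(L/\lambda).
\end{equation}

\emph{Step 3: the common quadratic form.} Define
\[
\Psi_b=\frac1n\sum_{i<i',\ \X_i,\X_{i'}\in V_b}\eps_i\eps_{i'}K(\X_i,\X_{i'}).
\]
It does not depend on the tree, and $\E\Psi_b^2\le\sigma^4\int_{V_b}K(\x,\x)\,d\x\le\sigma^4K^*/J$.

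Given $\cA$ and the in-bag errors of one tree, the products $T_b\Psi_b$ are independent over $b$. Only terms of $\Psi_b$ with one OOB index and one in-bag index contribute to their conditional means. Summed over $b\in\cB_h$, these means equal
\[
\Sigma=\sigma^2\sum_{i\in O}\one\{\X_i\in V_{(h)}\}\,w_i\,\varphi(\X_i).
\]
By \eqref{eq:sup},
\[
\E\Big(\sum_{b\in\cB_h}T_b\Psi_b-\Sigma\Big)^2\le\sum_b\E\,T_b^2\Psi_b^2\le C\lambda^2LK^*/J=o(L^2/\lambda^2).
\]
Next condition only on $\Theta$ and the in-bag data. The part of $w_i$ that contains $g(\X_i^\pi)$ contributes zero to the mean of $\Sigma$, because $\pi(i)\ne i$ and $\varphi$ integrates to zero over $x_j$. So the conditional mean of $\Sigma$ is $2\sigma^2(\gamma/n)\Xi$. The $i$-th summand is independent of each other summand except those with index $\pi(i)$ or $\pi^{-1}(i)$. Moreover, $|w_i|\le1$ w.o.p., and $\E\|\varphi\|_2^2\le\sigma^2K^*/n\le\sigma^2$. The expected conditional variance of $\Sigma$ is therefore $O(n)=o(L^2/\lambda^2)$.

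With \eqref{eq:xi}, we obtain $\E\big(cL/\lambda-\sum_{b\in\cB_h}T_{t,b}\Psi_b\big)_+=o(L/\lambda)$ for some $c>0$, and this expectation is the same for all $t$. By convexity, the bound also holds with $F_b$ in place of $T_{t,b}$. Thus $\sum_{b\in\cB_h}F_b\Psi_b\ge cL/(2\lambda)$ with probability tending to one. Since $\sum_b\Psi_b^2=O_P(L\lambda^{6p})$, the Cauchy--Schwarz inequality gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: conditional independence.} Run the rule of Proposition \ref{prop:reveal}. Let $\cG=\cG_n$ be generated by $\cG_0$ and all that the rule observes. Let $\xi_Q$ be the vector of errors in box $Q$. Given $\cA$, the $\xi_Q$ are independent. They remain so given $\cG_0$, because each $S_{t,Q}$ involves one box only. For the same reason, they are independent given
\[
\cG_0^t=\cG_0\vee\sigma(\eps_i:i\in D_t).
\]
Whether the rule first opens a given list of boxes, and what it does next, is determined by $\cG_0$ and the errors in those boxes. So under either conditioning, and at every stage, the unopened $\xi_Q$ are independent and have unchanged conditional laws.

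Complete the returned trees by growing the subtrees below depth $d$ in the usual way, and compute $\tilde F$ from them in the same way as $F$. Then $\tilde F=F$ w.o.p. The variable $\tilde F_b$ uses only OOB errors in $V_b$ and subtrees rooted at nodes inside $V_b$, since the permutations leave $x_1$ unchanged. Hence it is a function of $\cG$-measurable variables and of $(\xi_Q)_{Q\subset V_b}$. It follows that $\tilde F_1,\dots,\tilde F_J$ are independent given $\cG$.

\emph{Step 2: conditioning hardly moves the mean.} We show that
\begin{equation}\label{eq:center}
\nrm{\E[F\mid\cG]}^2\le Cn\lambda^2/k^2\le CL\lambda^{-6p-4}.
\end{equation}
By Jensen's inequality, it suffices to bound $\E[T_t\mid\cG\vee\cG_0^t]$ for one tree $t$. Its weights $w_i$ are $\cG_0^t$-measurable. Put $\mu_i=\E[\eps_i\mid\cG_0^t]$ for $i\in O$. By Step 1,
\begin{equation}\label{eq:split}
\E[T_b\mid\cG\vee\cG_0^t]=\sum_{i\in O,\ \X_i\in V_b}\mu_iw_i+\sum_{Q\subset V_b\text{ opened}}\big(T_Q-\E[T_Q\mid\cG_0^t]\big).
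\end{equation}
Let $\bar g$ be obtained by averaging $g$ over each box. Split $w_i=\bar w_i+w_i^\circ$ according to $g=\bar g+(g-\bar g)$. This divides \eqref{eq:split} into three parts.

(i) \emph{The opened boxes.} In the order of opening, the terms of the last sum in \eqref{eq:split} are martingale differences, for slabs and strata alike. By \eqref{eq:sup} and Proposition \ref{prop:reveal}, the squared norm of this part is
\[
2\,\E\sum_{Q\text{ opened}}\Var(T_Q\mid\cG_0^t)\le CM'\lambda^{7/2}LB^{-1/4}\le n^{1-\delta}.
\]

(ii) \emph{The part with $w_i^\circ$.} We use an information bound as in \cite{russo}. The vector $S=(S_{t',Q})$ has $M'B^p$ entries. After multiplication by $n^\omega$, each is an integer with expected modulus $O(n^{\omega+1})$. So the entropy of $S$ is at most $CM'B^p\lambda$.

Condition on $\cA$ and the in-bag errors. By the Donsker--Varadhan inequality and \ref{A3}, the squared mean of any law is at most $C$ times its Kullback--Leibler divergence from the law of $\eps$. So the second moment of $\mu_i$ is at most $C$ times the mutual information of $\eps_i$ and $S$. The OOB errors are independent, so these informations sum to at most the entropy of $S$. Hence
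\[
\E\sum_{i\in O}\mu_i^2\le CM'B^p\lambda\le n^{3/4}.
\]
The vector $S$ depends on the covariates only through the box that contains each of them. The same therefore holds for $\mu_i$.

Now condition on these box labels, on $\Theta_1,\dots,\Theta_{M'}$, on all errors and on the in-bag covariates. This fixes $g$, the $\mu_i$ and the slab of each observation. The points $\X_i$, $i\in O$, are independent and uniform on their boxes, and so are the points $\X_i^\pi$. Each of the families $(g-\bar g)(\X_i)$ and $(g-\bar g)(\X_i^\pi)$ is thus independent and centered. As $\|g\|_\infty\le1$ w.o.p., the squared norm of this part is at most $Cn^{3/4}$.

(iii) \emph{The part with $\bar w_i$.} This part is the conditional expectation, given $\cG_0^t$, of $Z_t(-2(y-m)\bar g)$. By \eqref{eq:oob}, its squared norm is at most $Cn\,\E\int\bar g^2$. We bound this by using that the leaf sums add up to the total sum, however the leaves were chosen.

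Let $\mathcal E$ be the union of the leaves that lie outside $\Gamma$ or meet more than one box. Apply Lemma \ref{lem:diam} with the threshold $n^{-3\eta/4}$ for the diameter. With \eqref{eq:gamma}, this gives
\[
\E|\mathcal E|\le\E|\Gamma^c|+CBn^{-3\eta/4}+Cn^{-\eta/4}\le n^{-\delta}.
\]
By \eqref{eq:node}, every leaf satisfies $|A|\bar\eps_A=a^{-1}\sum_{i\in D,\ \X_i\in A}\eps_i+O(|A|\lambda/k)$. Summing over the leaves in $Q\setminus\mathcal E$ yields
\[
\Big|\int_Qg\Big|\le C|Q|\frac\lambda k+\frac1a\Big|\sum_{i\in D,\ \X_i\in Q}\eps_i\Big|+C\sqrt\lambda\Big(\frac{N(Q\cap\mathcal E)}a+|Q\cap\mathcal E|\Big).
\]
By Lemma \ref{lem:unif}, the second term is at most $C|Q|\sqrt{\lambda B^p/n}$. The third terms sum over $Q$ to at most $C\sqrt\lambda\,|\mathcal E|$, since $\mathcal E$ is a union of leaves. Thus $\E\int(|\bar g|-C\lambda/k)_+\le n^{-\delta}$. As $|\bar g|\le1$ w.o.p., it follows that $\E\int\bar g^2\le C\lambda^2/k^2$.

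The three bounds prove \eqref{eq:center}.

\emph{Step 3: the limit.} Put $F_b^\circ=\tilde F_b-\E[\tilde F_b\mid\cG]$ and $L_0=L\lambda^{-6p-3}$. Given $\cG$, the $F_b^\circ$ are independent and centered. Lemma \ref{lem:reduce}, \eqref{eq:center} and \eqref{eq:sup} give
\begin{equation}\label{eq:final}
\nrm{W-F^\circ}^2+\nrm{F-F^\circ}^2=o(L_0),\qquad
\sum_b\E(F_b^\circ)^4\le C\lambda^4L^2/J=o(L_0^2).
\end{equation}
Let $v_h=\sum_{b\in\cB_h}\E[(F_b^\circ)^2\mid\cG]$. By conditional independence and the second bound in \eqref{eq:final},
\[
\sum_{b\in\cB_h}(F_b^\circ)^2=v_h+o_P(L_0).
\]
By \eqref{eq:lower} and the first bound, we have $v_h\ge L_0/2$ with probability tending to one. Consequently, in probability,
\[
\frac1{v_h}\sum_{b\in\cB_h}W_b^2\to1,\qquad
\frac1{\sqrt{v_h}}\sum_{b\in\cB_h}(W_b-F_b^\circ)\to0,\qquad
\frac1{v_h^2}\sum_{b\in\cB_h}\E[(F_b^\circ)^4\mid\cG]\to0 .
\]
The last statement is Lyapunov's condition given $\cG$. So the conditional law of $v_h^{-1/2}\sum_{b\in\cB_h}F_b^\circ$ converges weakly, in probability, to $\mathcal N(0,1)$. These $H$ variables are conditionally independent. Since $\gamma I_{n,h}=\sum_{b\in\cB_h}W_b$, the general statement follows with $s_{n,h}=\sqrt{v_h}/\gamma$, where we set $s_{n,h}=1$ if $v_h=0$. The case $H=1$ gives \eqref{eq:clt}.
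\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
(a) Given $\cG_n$, the event $\{\hat p_n\le u/2^H\}$ says that $(I_{n,h}/s_{n,h})_h$ lies in a Boolean combination of fewer than $2^H$ half-spaces. This set is a disjoint union of a bounded number of convex sets. Weak convergence to an absolutely continuous law on $\mathbb R^H$ is uniform over measurable convex sets \cite{rao}. By Theorem \ref{thm:main}, applied along almost surely convergent subsequences, the conditional probability of the event is therefore within $o_P(1)$ of its value for independent $I_{n,h}\sim\mathcal N(0,s_{n,h}^2)$. For such variables, the $2^H$ signed sums are almost surely distinct, and the joint law is invariant under sign changes. That value is thus $u/2^H$. Taking expectations proves (a).

(b) Lemma \ref{lem:diam} does not require $j$ to be non-informative. For $i\in O_t$, both $\X_i$ and $\X_i^{\pi_t}$ are uniform and independent of $f_t$. By \eqref{eq:osc} and the Cauchy--Schwarz inequality, replacing every $f_t$ by $m$ changes $I_{n,h}$ by $o(1)$ in $L^1$. After this replacement and given $\Theta_t$, tree $t$ contributes an average of $\gamma$ terms with mean $I_h(j)$ and bounded variance. Each term is correlated with at most two others. So $I_{n,h}\to I_h(j)$ in probability.

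With probability tending to one, every sign vector that changes a stratum with $I_h(j)>0$ then gives a strictly smaller sum. Hence $\hat p_n\le2^{-H_+}$. Finally, w.o.p.\ $|U_i|\le C\lambda/n$ and each slab holds at most $Cn/J$ observations. So $\hat s_n^2\le C\lambda^2/J\to0$, while $I^{OOB}_{n,M}(j)\to I(j)$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:z}]
By Lemma \ref{lem:reduce} with $M=H=1$, the importance of one tree has second moment at most $C\lambda/(nk)$. So $\hat v_n=O_P(\lambda/(nk))$, and Proposition \ref{prop:order} gives $M\hat s_n^2/\hat v_n\to\infty$ in probability. The score $z_n$ is the square root of this ratio times $I^{OOB}_{n,M}(j)/\hat s_n$. The claim now follows from \eqref{eq:clt}.
\end{proof}

\section*{Acknowledgement}
Proposition \ref{prop:reveal} draws on two ideas from other fields. Determining a random object while revealing few of its inputs comes from O. Schramm and J. Steif (Quantitative noise sensitivity and exceptional times for percolation, \emph{Ann. of Math.} 171, 2010). That a Brownian maximum can be located with few queries was shown by J.-B. Grill, M. Valko and R. Munos (Optimistic optimization of a Brownian, \emph{NeurIPS}, 2018). No result of either paper is used in the proofs.

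\end{document}
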